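\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\br}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\GCal}{\mathcal{G}}
\newcommand{\PCal}{\mathcal{P}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ot}{\widetilde O}

\title{\bf Filtering-Clustering on Arbitrary Graphs: Backward Error Bound and Nearly Linear-Time First-Order Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
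\maketitle

\begin{abstract}
Graph trend filtering and convex clustering are usually fitted by first-order methods. The known linear rates of these methods degrade with the condition number of the difference operator, which can be of order $n^{k+1}$ for a model of order $k$ on $n$ vertices. We show that this dependence can be made polylogarithmic if the error is measured \emph{backward}. Our algorithm computes, to any prescribed accuracy, the exact solution of a model in which each penalty term is changed by a factor between $1-\delta$ and $1+\delta$. With squared loss it takes $\Ot(\delta^{-2})$ iterations of nearly linear cost. This holds for trend filtering of every odd order on \emph{every} weighted graph, and of every order on grids, for all data and all values of the regularization parameter. For $\ell_2$-convex clustering on every weighted graph, the iterations have almost linear cost. The analysis rests on a global error bound for a multiscale residual, whose constant is logarithmic for odd orders on every graph. We also show that the perturbation is essential: without it, weighted graph trend filtering of each odd order $k\ge3$ is as hard as general sparse linear programming.
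\end{abstract}

\section{Introduction}
This paper concerns the cost of solving the filtering-clustering model
\begin{equation}\label{prob:main}
\min_{\beta\in\br^{n\times m}}\ \Phi(\beta):=f(\beta)+\lambda\sum_{e=1}^N\|D_e\beta\|,
\end{equation}
where $f$ is a smooth and strongly convex loss, $\lambda>0$, and $D_1,\dots,D_N$ are the rows of a difference operator $D$ on a graph $G=(V,E)$ with $n$ vertices. Each vertex carries $m$ features. Graph trend filtering \citep{Wang16} has $m=1$ and an operator of order $k+1$. Convex clustering \citep{Hocking11,Chi15} and the network lasso \citep{Hallac15} have $k=0$ and arbitrary $m$.

The operator $D$ is badly conditioned, and increasingly so as $k$ grows. \citet{Ho19} asked why first-order algorithms can nevertheless solve these models. They proved a global error bound for the dual, under a nondegeneracy condition when $m>1$, and deduced that dual gradient ascent converges linearly. The rate depends on the constant in the error bound, and they left open how large this constant is for graph trend filtering. It turns out to be at least $(n/\pi)^{2k+2}$ on a path (Remark~\ref{rem:euclid}). So the question behind their work remains: \emph{can these models be solved by a first-order algorithm whose cost is essentially unaffected by the conditioning of $D$?}

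We show that the answer depends on what it means to solve the model. If the penalty weights are fixed exactly, the problem contains linear programming. In practice $\lambda$ is chosen by cross-validation and the weights by a heuristic, so a small relative change in each weight is harmless. Once such a change is allowed, the problem can be solved in nearly linear time, with no geometric or spectral assumption on the graph.

\paragraph{Contributions.} We prove three results.
\begin{enumerate}
\item We introduce a multiscale residual for the dual of Eq.~\eqref{prob:main} and prove a global error bound for it. For every odd $k$ and every connected graph with weights in $[1,U]$, the constant is $O(\log(nU))$. It is polylogarithmic for all $k$ on grids, and for $k=0$ on every graph. It depends on neither the data nor $\lambda$, and no nondegeneracy condition is needed.
\item We design a multiscale dual gradient ascent algorithm. It finds a perturbation of relative size at most $\delta$ of \emph{each} penalty term, together with a high-accuracy solution of the perturbed model. With squared loss, the time is $\Ot(m|E|\delta^{-2})$ for odd orders and for grids, and $\Ot(m|E|^{1+o(1)}\delta^{-2})$ for convex clustering. To our knowledge, such bounds were not known on general graphs for any $k\ge1$ or for $\ell_2$-convex clustering, even for the weaker task of approximating the objective within a factor $1+\delta$.
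\item We give a nearly linear-time reduction from sparse linear programming to weighted graph trend filtering of any fixed odd order $k\ge3$. Hence the polynomial dependence on $1/\delta$ cannot be removed unless sparse linear programs can be solved in almost linear time.
\end{enumerate}
Even orders $k\ge2$ on general graphs are not covered by the nearly linear bound.

\paragraph{Notation.} We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm of vectors and of arrays such as $\beta$. For an operator, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_{\infty\to\infty}$ is the largest absolute row sum. For $z\in\br^{N\times m}$ with rows $z_e$, we set $\|z\|_1=\sum_e\|z_e\|$ and $\|z\|_\infty=\max_e\|z_e\|$. Note that $\|Pz\|_\infty\le\|P\|_{\infty\to\infty}\|z\|_\infty$. The array $\sign(z)$ has rows $z_e/\|z_e\|$, with $0/0=0$. We let $\BB=\{z:\|z\|_\infty\le1\}$, and $\PCal_\BB$ is the Euclidean projection onto $\BB$, which clips each row. The order $k$ and the dimension $d$ of a grid are constants. Time is counted in arithmetic operations, including evaluations of elementary functions, and $\Ot$ hides polylogarithmic factors.

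\section{Related Work}
Error bounds are a standard route to linear convergence without strong convexity \citep{Luo93,Drus18}. \citet{Ho19} applied them to the dual of Eq.~\eqref{prob:main}. Recent work relates primal and dual error bounds for composite problems \citep{LiLi26} and estimates Hoffman constants for sparse polyhedral regularizers \citep{Chaudhry26}. The constants in this literature depend on the instance. The solvers used in practice \citep{Chi15,Ramdas16,Wang16,Sun21} also have no known nearly linear bound on general graphs.

Explicit running times come from graph algorithms and interior-point methods. For $k=0$ and $m=1$ with squared loss, the dual is a convex flow problem and can be solved to high accuracy in almost linear time \citep{Chen22}. For $k=0$ with Euclidean groups, \citet{Chin13} obtain a $(1+\delta)$-approximation of the objective in $\Ot(|E|^{4/3}\delta^{-8/3})$ time for fixed $m$. Almost linear bounds are known for related multicommodity objectives \citep{Sherman17,ChenYe24}. For $k\ge1$ the dual is no longer a flow problem. General interior-point methods take at least quadratic time \citep{Cohen21}, and about $n^{3/2}$ time for planar linear programs \citep{Dong24}. Our hardness result is in the spirit of \citet{Kyng17} and \citet{Ding22}.

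Our notion of solution is closest to the \emph{fair cuts} of \citet{Li23}, which are exact minimum cuts for slightly perturbed capacities; see also \citet{LiLi25}. Their algorithms rely on the combinatorics of cuts, which is absent for $k\ge1$ or $m>1$. Several ingredients of our method have earlier sources. Boosting a crude approximation by gradient descent in the maximum norm is due to \citet{Sherman13} and \citet{Kelner14}. Our outer loop is a variant of the exponential multiplier method \citep{Tseng93}, and can be read as a constructive form of the variational principle of \citet{Ekeland74}. Our search direction is a clipped analogue of the preconditioner of \citet{Bramble90}. Its analysis follows the description of interpolation spaces by resolvents \citep{Komatsu67}, and the principle that multiscale thresholding nearly minimizes total variation functionals \citep{Cohen99}.

\section{Preliminaries}\label{sec:prelim}
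We first define backward solutions and record what they preserve. We then specify the operators and derive the dual. All proofs are in the appendix.

\subsection{Backward solutions}
\begin{assumption}\label{ass:main}
The loss $f$ is $\mu$-strongly convex and has an $\ell$-Lipschitz gradient. The gradient of its conjugate $f^\star$ can be evaluated.
\end{assumption}
This assumption is in force throughout. We write $\kappa=\ell/\mu$ and let $\beta_0$ be the minimizer of $f$. We suppose $\beta_0\ne0$, since otherwise $0$ solves Eq.~\eqref{prob:main}. For the squared loss $f(\beta)=\frac12\|y-\beta\|^2$, we have $\kappa=1$, $\beta_0=y$ and $\nabla f^\star(x)=y+x$.

\begin{definition}
For $b\in\br^{N\times m}$, let $\beta^b$ be the unique minimizer of
\begin{equation}\label{prob:tilt}
\Phi_b(\beta):=f(\beta)+\lambda\sum_{e=1}^N\bigl(\|D_e\beta\|+\ip{b_e}{D_e\beta}\bigr).
\end{equation}
We call $\beta^b$ a \emph{$\delta$-backward solution} if $\|b\|_\infty\le\delta$.
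\end{definition}
Each penalty term in Eq.~\eqref{prob:tilt} is then between $1-\delta$ and $1+\delta$ times the original one. For $\delta<1$ it keeps its kink at zero, which is what produces knots and clusters.

\begin{proposition}\label{prop:meaning}
Let $\|b\|_\infty\le\delta<1$.
\begin{enumerate}
\item[(i)] If $m=1$, then $\beta^b$ is the exact minimizer of $f(\beta)+\sum_e\lambda_e|D_e\beta|$ for some weights $\lambda_e\in[(1-\delta)\lambda,(1+\delta)\lambda]$.
\item[(ii)] If $f\ge0$, then $\Phi(\beta^b)\le\frac{1+\delta}{1-\delta}\min\Phi$.
\item[(iii)] Let $f$ be the squared loss and $y=\theta+\xi_0+\lambda D^\top v$, with $\|v\|_\infty\le\frac14$ and $\delta\le\frac14$. For every set $S$ of rows, the error $h=\beta^b-\theta$ satisfies
\[
\|h\|^2+\tfrac\lambda2\|D_{S^c}h\|_1\le\ip{\xi_0}{h}+\tfrac{3\lambda}2\|D_Sh\|_1+2\lambda\|D_{S^c}\theta\|_1 .
\]
\end{enumerate}
\end{proposition}
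In (iii), $\theta$ is the signal and $\xi_0$ is typically the component of the noise in $\ker D$. Up to constants, this is the basic inequality behind the slow and fast rates of \citet{Wang16} and \citet{Hutter16}. A constant $\delta$ therefore suffices for those rates. The jump sizes $D_S\theta$ do not enter the bound, whereas they do enter an error measured relative to $\min\Phi$.

\subsection{Specific instances}
Let $G$ be a simple connected graph with weights $w_e\in[1,U]$. Its incidence matrix $B$ has the row $\sqrt{w_e}(\mathbf e_i-\mathbf e_j)^\top$ for each edge $e=(i,j)$, and its Laplacian is $L=B^\top B$. The nonzero eigenvalues of $L$ lie in $[n^{-2},2nU]$.

\textbf{Graph trend filtering} of order $k$ uses
\begin{equation}\label{eq:operator}
D=L^{(k+1)/2}\quad\text{if $k$ is odd},\qquad D=BL^{k/2}\quad\text{if $k$ is even}.
\end{equation}
Thus $DD^\top=M^{k+1}$, where $M=L$ for odd $k$ and $M=BB^\top$ for even $k$. A \emph{grid} is a Cartesian product of $d$ unweighted paths.

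\textbf{$\ell_2$-convex clustering} uses $D=B$ with the squared loss, where the rows of $y$ are the data points. The graph is arbitrary; for example, it may be a weighted nearest-neighbor graph. A general loss gives the network lasso.

\subsection{Dual filtering-clustering model}
For $\alpha\in\br^{N\times m}$, define
\[
\bar f(\alpha)=f^\star(-\lambda D^\top\alpha),\qquad \beta(\alpha)=\nabla f^\star(-\lambda D^\top\alpha),\qquad\text{so that}\quad\nabla\bar f(\alpha)=-\lambda D\beta(\alpha).
\]
The dual of Eq.~\eqref{prob:tilt} is $\min_{a\in\BB}\bar f(a+b)$, and each of its minimizers satisfies $\beta^b=\beta(a+b)$. The conjugate $f^\star$ is $\frac1\ell$-strongly convex with a $\frac1\mu$-Lipschitz gradient. With $c:=\lambda^2/\ell$, this gives
\begin{equation}\label{eq:twosided}
\tfrac c2\|D^\top u\|^2\le\bar f(\alpha+u)-\bar f(\alpha)-\ip{\nabla\bar f(\alpha)}{u}\le\tfrac{\kappa c}2\|D^\top u\|^2 .
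\end{equation}

\section{Global Error Bound Condition}\label{sec:GEB}
We begin by explaining why the residual has to be changed.

\begin{remark}\label{rem:euclid}
\citet{Ho19} bound the distance from $\alpha$ to the dual optimal set by a constant times $\|\PCal_\BB(\alpha-\nabla\bar f(\alpha))-\alpha\|$. Take the path on $n$ vertices, the squared loss, $y=0$ and $\lambda=1$. Let $\alpha$ be a short eigenvector of $DD^\top$ for its least nonzero eigenvalue, $(2\sin\frac\pi{2n})^{2k+2}$. The distance is $\|\alpha\|$ and the residual is $\|DD^\top\alpha\|$, so the constant is at least $(n/\pi)^{2k+2}$. The dimension-free value in their fused lasso example relies on $DD^\top\succeq I$, which fails for $n\ge4$.
\end{remark}

\subsection{Gap function and residual}
We keep two copies of the dual variable: $\alpha$ enters $\bar f$, and $a$ lies in $\BB$. A multiplier $z$ couples them through the Lagrangian $H_z(\alpha,a)=\bar f(\alpha)+\ip z{\alpha-a}$. Their difference $\alpha-a$ will be the perturbation $b$. Define
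\[
Q(g,u)=\ip gu-\tfrac c2\|D^\top u\|^2,\qquad \rho(g)=\max_{u\in\BB}Q(g,u),
\]
and the \emph{gap}
\[
\GCal(\alpha,a,z)=\rho(g)+\bigl(\|z\|_1-\ip za\bigr),\qquad\text{where }g=\lambda D\beta(\alpha)-z .
\]
Both terms are nonnegative.

\begin{lemma}\label{lem:gap}
If $a,a'\in\BB$, $t\ge1$ and $\|\alpha'-\alpha\|_\infty\le t$, then $H_z(\alpha,a)-H_z(\alpha',a')\le t\,\GCal(\alpha,a,z)$.
\end{lemma}
Computing $\rho(g)$ is as difficult as the original problem, but a crude approximation is enough.

\begin{definition}\label{def:oracle}
A \emph{direction oracle} with constant $\tau\ge1$ takes $g$ and a tolerance $\zeta$, and returns $u\in\BB$ with $\rho(g)\le\tau Q(g,u)+\zeta$. The associated \emph{residual} at $(\alpha,a,z)$ is
\[
R=Q(g,u)+\|z\|_1-\ip za,\qquad\text{where }g=\lambda D\beta(\alpha)-z .
\]
\end{definition}

\begin{theorem}\label{thm:GEB}
For all $\alpha$, all $z$ and all $a\in\BB$,
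\[
\tfrac\mu4\,\|\beta(\alpha)-\beta^{\alpha-a}\|^2\le\GCal(\alpha,a,z)\le\tau R+\zeta .
\]
\end{theorem}
This residual is useful because it also measures the progress of a short step, as we show in Section~\ref{sec:framework}. It remains to find a cheap oracle with small $\tau$.

\subsection{A multiscale direction}
Suppose that $DD^\top=M^r$, where $r\ge1$ is an integer and $M$ is symmetric positive semidefinite with nonzero eigenvalues in $[\sigma_{\min},\sigma_{\max}]$. The quantity that takes the place of the condition number is any $\Lambda$ with
\[
\Lambda\ge\sup_{t\ge0}\|(I+tM)^{-1}\|_{\infty\to\infty}.
\]
Let $J=1+\lceil\log_2(\sigma_{\max}/\sigma_{\min})\rceil$. Put $\sigma_j=2^{-j}\sigma_{\max}$ for $0\le j<J$, and $\sigma_J=0$. Let $P_0=I$, let $P_j=(I+M/\sigma_j)^{-1}$ for $0<j<J$, and let $P_J$ be the orthogonal projection onto $\ker M$. At each scale we smooth $g$, rescale it, clip it and smooth it again:
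\begin{equation}\label{eq:direction}
u=\frac1{(J+1)\Lambda^r}\sum_{j=0}^JP_j^rv_j,\qquad
v_j=\PCal_\BB\Bigl(\frac{P_j^rg}{c\,\sigma_j^r}\Bigr)\ \ (j<J),\qquad v_J=\sign(P_Jg).
\end{equation}

\begin{theorem}\label{thm:direction}
Eq.~\eqref{eq:direction} defines a direction oracle with $\zeta=0$ and $\tau=C_r\Lambda^{r^2+r}(J+1)$, where $C_r$ depends only on $r$.
\end{theorem}
For odd $k$ we have $M=L$. The resolvent of a Laplacian is a stochastic matrix, so $\Lambda=1$ on every graph. This gives part (a) of the next theorem. Part (c) uses a different oracle, which reduces the vector-valued problem to scalar flow problems.

\begin{theorem}\label{thm:graphs}
For the operators in Eq.~\eqref{eq:operator} and every $\zeta>0$, there are direction oracles with the following constants and costs.
\begin{enumerate}
\item[(a)] If $k$ is odd and $G$ is arbitrary, then $\tau=O(\log(nU))$ and the expected time is $\Ot(m|E|)$.
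\item[(b)] If $k$ is even and $G$ is a grid, then $\tau=(\log n)^{O(1)}$ and the expected time is $\Ot(m|E|)$.
\item[(c)] If $k=0$ and $G$ is arbitrary, then $\tau=O(\sqrt{\log(nm/\nu)})$ and the time is $\Ot(m|E|^{1+o(1)})$, with failure probability at most $\nu\in(0,\frac12)$.
\end{enumerate}
The hidden logarithms are in $n$, $m$, $U$, $1/\nu$ and $2+(\|g\|+c)/\zeta$.
\end{theorem}

\section{Algorithmic Framework}\label{sec:framework}
We now convert any direction oracle into an algorithm for backward solutions.

\subsection{Multiscale dual gradient ascent}
Algorithm~\ref{alg:main} runs in $T$ stages, and each stage halves a bound $\Delta_t$ on the gap. Within a stage, it descends on the Lagrangian plus a steep penalty $\Omega_t(\alpha-a)$. The variable $\alpha$ follows the oracle, while $a$ takes conditional gradient steps.

A standard multiplier method would drive $\alpha-a$ to zero. Ours lets the permitted size of $\alpha-a$ \emph{grow} by $\delta/T$ in each stage. A stage therefore never has to undo the discrepancy left by earlier stages. Its initial suboptimality and the curvature of its penalty are both proportional to $\Delta_t$, so all stages obey the same bound on their length.

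\begin{algorithm}[!t]\small
\caption{Multiscale Dual Gradient Ascent}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $\delta\in(0,\frac12]$, $\varepsilon\in(0,1)$ and a direction oracle with constant $\tau$.
\STATE \textbf{Initialization:} $T=\lceil\log_2\frac{2\kappa}{\varepsilon^2}\rceil$, \ $\eta=\frac{\delta}{T\log(10N)}$, \ $\gamma=\min\{\frac1\kappa,\frac{\eta^2}{500\tau}\}$, \ $\alpha=a=z_0=0$.
\FOR{$t=0,1,\dots,T-1$}
\STATE Set $\Delta_t=2^{-t-1}\ell\|\beta_0\|^2$ and $\Omega_t(b)=\frac{\Delta_t}{N(10N)^t}\sum_{e}\cosh(\|b_e\|/\eta)$.
\LOOP
\STATE $z\leftarrow z_t+\nabla\Omega_t(\alpha-a)$, \quad $g\leftarrow\lambda D\beta(\alpha)-z$, \quad $u\leftarrow\textsc{Direction}(g,\Delta_t/4)$.
\STATE $R\leftarrow Q(g,u)+\|z\|_1-\ip za$. \ If $R\le\Delta_t/(4\tau)$, leave the loop.
\STATE $\alpha\leftarrow\alpha+\gamma u$, \quad $a\leftarrow a+\gamma(\sign(z)-a)$.
\ENDLOOP
\STATE $z_{t+1}\leftarrow z$.
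\ENDFOR
\STATE \textbf{Return:} $\hat\beta=\beta(\alpha)$ and $b=\alpha-a$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity of the framework}
The first bound holds for an arbitrary matrix $D$.

\begin{theorem}\label{thm:framework}
Algorithm~\ref{alg:main} returns $\hat\beta$ and $b$ such that
\begin{equation}\label{eq:guarantee}
\|b\|_\infty\le\delta\qquad\text{and}\qquad\|\hat\beta-\beta^b\|\le\varepsilon\|\beta_0\| .
\end{equation}
The total number of iterations is $O\bigl(\kappa\tau T+\delta^{-2}\tau^2T^3\log^2(10N)\bigr)$.
\end{theorem}
Together with Theorem~\ref{thm:graphs}, this gives our main result.

\begin{theorem}\label{thm:main}
Let $D$ be given by Eq.~\eqref{eq:operator}, and let $\lambda>0$ be arbitrary. In each case below, Algorithm~\ref{alg:main} achieves Eq.~\eqref{eq:guarantee} with probability at least $1-1/n$, using $\Ot(\kappa+\delta^{-2})$ evaluations of $\nabla f^\star$. The additional time is
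\begin{itemize}
\item $\Ot\bigl(m|E|(\kappa+\delta^{-2})\bigr)$ for odd $k$ on every graph, and for every $k$ on grids;
\item $\Ot\bigl(m|E|^{1+o(1)}(\kappa+\delta^{-2})\bigr)$ for $k=0$ on every graph.
\end{itemize}
The hidden logarithms are in $n$, $m$, $U$, $\kappa$, $1/\delta$, $1/\varepsilon$ and $2+\lambda/(\ell\|\beta_0\|)$.
\end{theorem}
The last of these parameters affects only the precision of the subroutines. For example, trend filtering of odd order with squared loss takes $O(\delta^{-2}\log^4n\,\log^3(2/\varepsilon))$ iterations on every unweighted graph, for every $y$ and $\lambda$.

\begin{remark}
The proofs of Lemma~\ref{lem:gap} and Theorems~\ref{thm:GEB} and~\ref{thm:framework} remain valid if $a$ ranges over any closed convex set $\mathcal C$ with $0\in\mathcal C\subseteq\BB$. One replaces $\|z\|_1$ by $\max_{a\in\mathcal C}\ip za$, and $\sign(z)$ by a maximizer. After rescaling $\lambda$, Theorem~\ref{thm:main} thus covers the penalties $\|D_e\beta\|_p$ for all $p\in[1,\infty]$, with relative perturbation at most $m^{|1/p-1/2|}\delta$. It covers isotropic total variation on grids in the same way, with relative perturbation at most $\sqrt d\,\delta$.
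\end{remark}

\section{Hardness of the Unperturbed Model}\label{sec:hard}
By \emph{sparse linear feasibility} we mean the following task, for an arbitrary constant $C$. We are given an integer matrix $\mathsf A$ with $S$ nonzero entries, each at most $S^C$ in absolute value, and with no zero row or column. We are also given a vector $\mathsf b$ such that $\mathsf Ax=\mathsf b$ has a solution with $\|x\|_\infty\le1$. We must find $x$ with $\|x\|_\infty\le1$ and $\|\mathsf Ax-\mathsf b\|\le S^{-C}$. This is the standard form of linear programming with polynomially bounded data and solutions. It includes all sparse integer linear systems with polynomially bounded entries and condition number.

\begin{theorem}\label{thm:hard}
Fix an odd $k\ge3$ and an exponent $q\ge1$. Consider graph trend filtering of order $k$ with squared loss, $m=1$ and $\lambda=1$. Suppose that, for each constant $C'$, the instances with $U,\|y\|\le|E|^{C'}$ can be solved to Euclidean distance $|E|^{-C'}$ in time $|E|^{q+o(1)}$. Then sparse linear feasibility can be solved in expected time $S^{q+o(1)}$.
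\end{theorem}
For the squared loss, $\beta^b$ is the solution of Eq.~\eqref{prob:main} for the data $y-\lambda D^\top b$. The solution is a nonexpansive function of the data, so $\beta^b$ is within $\delta\lambda\|D\|\sqrt N$ of the unperturbed solution. Replacing $\delta^{-2}$ by $\delta^{-o(1)}$ in Theorem~\ref{thm:main} would therefore solve sparse linear feasibility in almost linear time. We are not aware of any subquadratic algorithm for that task.

\section{Conclusion}
Up to a small relative change in each penalty term, graph trend filtering of odd order can be solved in nearly linear time on every graph, and convex clustering in almost linear time. For odd $k\ge3$, the unperturbed weighted problem is as hard as sparse linear programming. Our results are theoretical: we have not optimized the constants or tested the algorithm. We leave open the case of even orders $k\ge2$ on general graphs, the best power of $1/\delta$, and the complexity of the unperturbed problem for $k=1$ on general graphs.

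\begin{thebibliography}{99}\small
\bibitem[Ailon and Chazelle(2009)]{Ailon09} N.~Ailon and B.~Chazelle. The fast Johnson--Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM J. Comput.}, 39:302--322, 2009.
\bibitem[Bramble et~al.(1990)]{Bramble90} J.~H. Bramble, J.~E. Pasciak, and J.~Xu. Parallel multilevel preconditioners. \emph{Math. Comp.}, 55:1--22, 1990.
\bibitem[Chaudhry et~al.(2026)]{Chaudhry26} F.~Chaudhry, A.~Monod, and K.~Yano. Explicit bounds on Hoffman constants for sparse polyhedral regularizers. arXiv:2610.15241, 2026.
\bibitem[Chen et~al.(2022)]{Chen22} L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, and S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In \emph{FOCS}, 2022.
\bibitem[Chen and Ye(2024)]{ChenYe24} L.~Chen and M.~Ye. High-accuracy multicommodity flows via iterative refinement. In \emph{ICALP}, 2024.
\bibitem[Chi and Lange(2015)]{Chi15} E.~C. Chi and K.~Lange. Splitting methods for convex clustering. \emph{J. Comput. Graph. Statist.}, 24:994--1013, 2015.
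\bibitem[Chin et~al.(2013)]{Chin13} H.~H. Chin, A.~Madry, G.~L. Miller, and R.~Peng. Runtime guarantees for regression problems. In \emph{ITCS}, 2013.
\bibitem[Cohen et~al.(1999)]{Cohen99} A.~Cohen, R.~DeVore, P.~Petrushev, and H.~Xu. Nonlinear approximation and the space $BV(\br^2)$. \emph{Amer. J. Math.}, 121:587--628, 1999.
\bibitem[Cohen et~al.(2021)]{Cohen21} M.~B. Cohen, Y.~T. Lee, and Z.~Song. Solving linear programs in the current matrix multiplication time. \emph{J. ACM}, 68, 2021.
\bibitem[Ding et~al.(2022)]{Ding22} M.~Ding, R.~Kyng, and P.~Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. In \emph{ICALP}, 2022.
\bibitem[Dong et~al.(2024)]{Dong24} S.~Dong, G.~Goranci, L.~Li, S.~Sachdeva, and G.~Ye. Fast algorithms for separable linear programs. In \emph{SODA}, 2024.
\bibitem[Drusvyatskiy and Lewis(2018)]{Drus18} D.~Drusvyatskiy and A.~S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. \emph{Math. Oper. Res.}, 43:919--948, 2018.
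\bibitem[Ekeland(1974)]{Ekeland74} I.~Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.}, 47:324--353, 1974.
\bibitem[Hallac et~al.(2015)]{Hallac15} D.~Hallac, J.~Leskovec, and S.~Boyd. Network lasso: Clustering and optimization in large graphs. In \emph{KDD}, 2015.
\bibitem[Ho et~al.(2019)]{Ho19} N.~Ho, T.~Lin, and M.~I. Jordan. On structured filtering-clustering: Global error bound and optimal first-order algorithms. arXiv:1904.07462, 2019.
\bibitem[Hocking et~al.(2011)]{Hocking11} T.~Hocking, J.-P. Vert, F.~Bach, and A.~Joulin. Clusterpath: An algorithm for clustering using convex fusion penalties. In \emph{ICML}, 2011.
\bibitem[H\"utter and Rigollet(2016)]{Hutter16} J.-C. H\"utter and P.~Rigollet. Optimal rates for total variation denoising. In \emph{COLT}, 2016.
\bibitem[Kelner et~al.(2014)]{Kelner14} J.~A. Kelner, Y.~T. Lee, L.~Orecchia, and A.~Sidford. An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations. In \emph{SODA}, 2014.
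\bibitem[Komatsu(1967)]{Komatsu67} H.~Komatsu. Fractional powers of operators, II: Interpolation spaces. \emph{Pacific J. Math.}, 21:89--111, 1967.
\bibitem[Li and Li(2025)]{LiLi25} Jason Li and Owen Li. A simple and fast algorithm for fair cuts. In \emph{IPCO}, 2025.
\bibitem[Li and Li(2026)]{LiLi26} Jiani Li and Qingna Li. Primal-dual error bounds and KKT metric subregularity in convex composite optimization. arXiv:2610.08587, 2026.
\bibitem[Li et~al.(2023)]{Li23} J.~Li, D.~Nanongkai, D.~Panigrahi, and T.~Saranurak. Near-linear time approximations for cut problems via fair cuts. In \emph{SODA}, 2023.
\bibitem[Luo and Tseng(1993)]{Luo93} Z.-Q. Luo and P.~Tseng. Error bounds and convergence analysis of feasible descent methods: A general approach. \emph{Ann. Oper. Res.}, 46:157--178, 1993.
\bibitem[Kyng and Zhang(2017)]{Kyng17} R.~Kyng and P.~Zhang. Hardness results for structured linear systems. In \emph{FOCS}, 2017.
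\bibitem[Ramdas and Tibshirani(2016)]{Ramdas16} A.~Ramdas and R.~J. Tibshirani. Fast and flexible ADMM algorithms for trend filtering. \emph{J. Comput. Graph. Statist.}, 25:839--858, 2016.
\bibitem[Sherman(2013)]{Sherman13} J.~Sherman. Nearly maximum flows in nearly linear time. In \emph{FOCS}, 2013.
\bibitem[Sherman(2017)]{Sherman17} J.~Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In \emph{STOC}, 2017.
\bibitem[Spielman and Teng(2014)]{ST14} D.~A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 35:835--885, 2014.
\bibitem[Sun et~al.(2021)]{Sun21} D.~Sun, K.-C. Toh, and Y.~Yuan. Convex clustering: Model, theoretical guarantee and efficient algorithm. \emph{JMLR}, 22, 2021.
\bibitem[Tseng and Bertsekas(1993)]{Tseng93} P.~Tseng and D.~P. Bertsekas. On the convergence of the exponential multiplier method for convex programming. \emph{Math. Program.}, 60:1--19, 1993.
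\bibitem[Wang et~al.(2016)]{Wang16} Y.-X. Wang, J.~Sharpnack, A.~J. Smola, and R.~J. Tibshirani. Trend filtering on graphs. \emph{JMLR}, 17, 2016.
\end{thebibliography}

\appendix
\section{Postponed Proofs in Sections~\ref{sec:prelim} and~\ref{sec:GEB}}
We use two published algorithms as subroutines.

\begin{fact}[\citealp{ST14}]\label{fact:sdd}
Let $A$ be symmetric and diagonally dominant, with nonnegative diagonal and $S$ nonzero entries. Given $x$ in its range, one can compute $v$ with $\|v-A^+x\|_A\le\varepsilon'\|A^+x\|_A$ in expected time $S(\log S)^{O(1)}\log(1/\varepsilon')$. Here $\|v\|_A^2=\ip v{Av}$.
\end{fact}
\begin{fact}[\citealp{Chen22}, Theorem~1.1]\label{fact:flow}
Consider a minimum-cost flow problem on $S$ arcs whose capacities, demands and costs are integers bounded by $W\ge2$ in absolute value. It can be solved exactly, with high probability, in time $S^{1+o(1)}\log^2W$.
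\end{fact}

\subsection{Proof of Proposition~\ref{prop:meaning}}
By optimality, $\nabla f(\beta^b)+\lambda D^\top(a+b)=0$ for some $a\in\BB$ with $\ip a{D\beta^b}=\|D\beta^b\|_1$.

For (i), put $\lambda_e=\lambda|a_e+b_e|$ if $D_e\beta^b\ne0$, and $\lambda_e=(1+\delta)\lambda$ otherwise. In both cases $\lambda(a_e+b_e)$ is a subgradient of $\lambda_e|\cdot|$ at $D_e\beta^b$. Part (ii) follows from $(1-\delta)\Phi\le\Phi_b\le(1+\delta)\Phi$.

For (iii), the optimality condition reads $h=\xi_0+\lambda D^\top(v-b-a)$. Since $\|v-b\|_\infty\le\frac12$, pairing with $h$ gives
\[
\|h\|^2\le\ip{\xi_0}h+\tfrac\lambda2\|Dh\|_1+\lambda\bigl(\|D\theta\|_1-\|D\beta^b\|_1\bigr).
\]
By the triangle inequality, the last bracket is at most $\|D_Sh\|_1-\|D_{S^c}h\|_1+2\|D_{S^c}\theta\|_1$. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}
Put $u=\alpha'-\alpha$. Since $g=-\nabla\bar f(\alpha)-z$, the lower bound in Eq.~\eqref{eq:twosided} gives
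\[
H_z(\alpha,a)-H_z(\alpha',a')=\bar f(\alpha)-\bar f(\alpha')-\ip zu+\ip z{a'-a}\le Q(g,u)+\|z\|_1-\ip za .
\]
The function $Q(g,\cdot)$ is concave and vanishes at $0$. Hence $Q(g,u)\le tQ(g,u/t)\le t\rho(g)$. \qed

\subsection{Proof of Theorem~\ref{thm:GEB}}
Let $b=\alpha-a$, let $a'$ minimize $\bar f(\cdot+b)$ over $\BB$, and put $\alpha'=a'+b$. Then $\beta(\alpha')=\beta^b$ and $\ip{\nabla\bar f(\alpha')}{\alpha-\alpha'}\ge0$. Since $f^\star$ is convex with a $\frac1\mu$-Lipschitz gradient,
\[
\tfrac\mu2\|\beta(\alpha)-\beta^b\|^2\le\bar f(\alpha)-\bar f(\alpha')-\ip{\nabla\bar f(\alpha')}{\alpha-\alpha'}\le\bar f(\alpha)-\bar f(\alpha').
\]
The right side equals $H_z(\alpha,a)-H_z(\alpha',a')$, because $\alpha-a=\alpha'-a'$. As $\|\alpha'-\alpha\|_\infty\le2$, it is at most $2\GCal$ by Lemma~\ref{lem:gap}. This proves the first inequality. The second follows from Definition~\ref{def:oracle}, since $\tau\ge1$ and $\|z\|_1\ge\ip za$. \qed

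\subsection{Proof of Theorem~\ref{thm:direction}}
We have $\Lambda\ge1$ and $\|P_j\|_{\infty\to\infty}\le\Lambda$ for all $j$, because $P_J$ is a limit of resolvents. The main step is a decomposition of the identity that is stable in two norms at once.

\begin{lemma}\label{lem:split}
There are matrices $A_0,\dots,A_J$ such that, with $K=C_r\Lambda^{r^2}$,
\[
\sum_{j=0}^JP_j^rA_j=I,\qquad\|A_j\|_{\infty\to\infty}\le K,\qquad\sum_{j=0}^J\sigma_j^r\|A_ju\|^2\le K\|D^\top u\|^2\quad\text{for all }u.
\]
\end{lemma}
\begin{proof}
Let $\pi(x)=(1-(1-x)^r)^r$. Then $\pi(x)=x^r\pi_0(x)$ for a polynomial $\pi_0$ of degree $r^2-r$. On $[0,1]$,
\begin{equation}\label{eq:pi}
0\le\pi_0(x)\le r^r,\qquad 0\le1-\pi(x)\le r(1-x)^r .
\end{equation}
For $j<J$ we have $P_{j+1}=P_jF_j$, where $F_j=P_{j+1}$ if $j\in\{0,J-1\}$, and $F_j=\frac12(I+P_{j+1})$ otherwise. In both cases $\|F_j\|_{\infty\to\infty}\le\Lambda$. Define
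\[
A_j=\pi_0(P_j)-F_j^r\pi_0(P_{j+1})\quad(j<J),\qquad A_J=I .
\]
The second claim is immediate. For $j<J$ we have $P_j^rA_j=\pi(P_j)-\pi(P_{j+1})$. Moreover $\pi(P_0)=I$ and $\pi(P_J)=P_J=P_J^rA_J$. The first claim follows by telescoping.

All these matrices are functions of $M$. Write $P_j(\sigma)$ and $A_j(\sigma)$ for their values at an eigenvalue $\sigma$ of $M$, and let $j<J$. Then $A_j(0)=0$, and $|A_j(\sigma)|\le r^r$ by Eq.~\eqref{eq:pi}. Suppose that $0<\sigma<\sigma_j$. Since $\sigma\ge\sigma_{\min}\ge\sigma_{J-1}$, we have $j+1<J$. Therefore
\[
P_j(\sigma)\ge\tfrac12,\qquad 1-P_j(\sigma)\le1-P_{j+1}(\sigma)\le2\sigma/\sigma_j .
\]
Using $P_j^rA_j=\pi(P_j)-\pi(P_{j+1})$ and Eq.~\eqref{eq:pi}, we obtain $|A_j(\sigma)|\le r4^r(\sigma/\sigma_j)^r$. Summing two geometric series gives, for every eigenvalue $\sigma$,
\[
\sum_{j<J}\sigma_j^rA_j(\sigma)^2\le C_r'\sum_{j<J}\sigma_j^r\min\{1,(\sigma/\sigma_j)^{2r}\}\le4C_r'\sigma^r .
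\]
Since $\sigma_J=0$ and $\|D^\top u\|^2=\ip u{M^ru}$, this is the third claim.
\end{proof}

Let $q_j(v)=\ip{P_j^rg}v-\frac c2\sigma_j^r\|v\|^2$. The array $v_j$ in Eq.~\eqref{eq:direction} maximizes $q_j$ over $\BB$. Let $u^\star\in\BB$ attain $\rho(g)$. By Lemma~\ref{lem:split}, each $A_ju^\star/K$ lies in $\BB$, and
\[
\sum_jq_j(v_j)\ge\sum_jq_j(A_ju^\star/K)\ge\frac{\ip g{u^\star}}K-\frac c{2K}\|D^\top u^\star\|^2=\frac{\rho(g)}K .
\]
Next, $\sigma P_j(\sigma)^2\le\sigma_j$ for every $j$ and every eigenvalue $\sigma$. Hence $\|D^\top P_j^rv\|^2\le\sigma_j^r\|v\|^2$, and so $Q(g,P_j^rv_j)\ge q_j(v_j)$.

The output $u$ lies in $\BB$ because $\|P_j^rv_j\|_\infty\le\Lambda^r$. It is a convex combination of $0$ and the arrays $P_j^rv_j$. By concavity,
\begin{equation}\label{eq:value}
Q(g,u)\ge\frac1{(J+1)\Lambda^r}\sum_jq_j(v_j)\ge\frac{\rho(g)}{(J+1)\Lambda^rK}.
\end{equation}
This proves the theorem. \qed

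\subsection{Proof of Theorem~\ref{thm:graphs}(a) and (b)}
We apply Theorem~\ref{thm:direction} with $r=k+1$. The matrices $L$ and $BB^\top$ have the same nonzero eigenvalues, so $J=O(\log(nU))$.

\paragraph{The constant in (a).} Let $x=(I+tL)^{-1}v$. At a vertex $i$ where $x$ is largest, $(Lx)_i\ge0$, and so $x_i\le v_i$. The same argument applies to $-x$. Thus we may take $\Lambda=1$.

\paragraph{The constant in (b).} For $t>0$,
\[
(I+tBB^\top)^{-1}=I-B(t^{-1}I+L)^{-1}B^\top=I-\int_0^\infty e^{-s/t}\,Be^{-sL}B^\top\,ds .
\]
Let $p_s$ be the heat kernel of $\mathbb Z$. It is symmetric and unimodal, so
\[
\sum_{x\in\mathbb Z}|p_s(x+1)-p_s(x)|=2p_s(0)=O\bigl((1+s)^{-1/2}\bigr).
\]
The heat kernel of a path is obtained by folding $p_s$. The sum above therefore bounds every absolute row sum and column sum of $Be^{-sL}$ on a path. On a grid, $e^{-sL}$ is a tensor product of doubly stochastic path kernels, so the same bounds hold up to a factor $d$. Writing $Be^{-sL}B^\top=(Be^{-sL/2})(Be^{-sL/2})^\top$, we obtain
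\[
\|Be^{-sL}B^\top\|_{\infty\to\infty}=O\bigl((1+s)^{-1}\bigr).
\]
This norm is also at most $\sqrt{|E|}$ times the spectral norm, and hence at most $4d\sqrt{|E|}\,e^{-s/n^2}$. We use the first bound for $s\le n^3$ and the second for $s>n^3$. Integration shows that we may take $\Lambda=O(\log n)$.

\paragraph{Implementation.} In (a), $P_J$ averages over the vertices and $P_j=\sigma_j(\sigma_jI+L)^{-1}$ for $0<j<J$. In (b), $P_j=I-B(\sigma_jI+L)^+B^\top$ for $0<j\le J$. So Eq.~\eqref{eq:direction} requires $O(J)$ diagonally dominant solves for each feature. The systems have condition number polynomial in $nU$ on their ranges. By Fact~\ref{fact:sdd}, we can compute any product $P_j^rv$ with Euclidean error $\varepsilon'\|v\|$ in expected time $\Ot(m|E|\log(1/\varepsilon'))$.

The error in $P_j^rg$ changes $q_j$ by at most $\varepsilon'\|g\|\sqrt N$ on $\BB$. The computed $v_j$ therefore maximizes $q_j$ up to twice that amount. The errors in the products $P_j^rv_j$ move $u$ by at most $\varepsilon'\sqrt N$, and projecting the result onto $\BB$ does not increase this distance. Finally, $Q(g,\cdot)$ is Lipschitz on $\BB$ with constant $\|g\|+c\|D\|^2\sqrt N$. Hence Eq.~\eqref{eq:value} holds up to an additive error $\zeta/\tau$ once $1/\varepsilon'$ is a large enough polynomial in $n$, $U$ and $2+(\|g\|+c)/\zeta$. \qed

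\subsection{Proof of Theorem~\ref{thm:graphs}(c)}
\paragraph{One feature.} Let $g\in\br^E$, $h\in(0,1]$ and $\zeta'>0$. Let $\rho'$ be the maximum of $Q(g,u)$ over the box $|u_e|\le h$. We show how to find a point of this box with
\begin{equation}\label{eq:scalar}
Q(g,u)\ge\rho'/4-\zeta' .
\end{equation}
Let $x_0=\min\{1,\sqrt{\zeta'/(cn)}\}$. Let $\varphi$ be the piecewise linear interpolant of $x^2/2$ at $0$ and at the points $\pm2^ix_0$, $i\ge0$. It is convex, and $x^2/2\le\varphi(x)\le x^2+x_0^2$. The function
\[
\widetilde Q(u)=\ip gu-c\sum_{i\in V}\varphi\bigl((B^\top u)_i\bigr)
\]
is at most $Q(g,u)$. At one half of a maximizer of $Q$, its value is at least $\rho'/2-\zeta'$.

Maximizing $\widetilde Q$ over the box is a minimum-cost circulation problem. Edge $e$ carries the flow $\sqrt{w_e}\,u_e$ and is represented by two opposite arcs. Each vertex exchanges its excess with one new vertex through parallel arcs, one for each linear piece of $\varphi$. Since $|(B^\top u)_i|\le n\sqrt U$, logarithmically many pieces suffice.

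Round all capacities down to multiples of the smallest one. Half of an optimal circulation remains feasible, so the optimum is still at least $\rho'/4-\zeta'/2$. Then round the costs finely enough to change the cost of every feasible circulation by at most $\zeta'/4$. After rescaling, the data are integers bounded by a polynomial in $n$, $U$, $1/h$ and $2+(\|g\|+c)/\zeta'$. Fact~\ref{fact:flow} now gives Eq.~\eqref{eq:scalar}. Repeating the computation and keeping the best feasible answer reduces the failure probability as needed.

\paragraph{Several features.} We use the randomized Hadamard transform of \citet{Ailon09}. Pad $g$ with zero columns so that $m$ is a power of two. Deleting these columns from the output preserves membership in $\BB$ and does not decrease $Q$.

Let $O$ be the orthogonal $m\times m$ Hadamard matrix with its rows multiplied by fresh independent random signs. Then $Q(gO,uO)=Q(g,u)$. Fix $u^\star\in\BB$ attaining $\rho(g)$, and put $K=\sqrt{2\log(4Nm/\nu)}$. By Hoeffding's inequality, with probability at least $1-\nu/2$ all entries of $u^\star O$ are at most $K/\sqrt m$ in absolute value. On this event, $u^\star O/K$ lies in the entrywise box of radius $h=m^{-1/2}$, and $Q(gO,u^\star O/K)\ge\rho(g)/K$ by concavity.

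This box is contained in $\BB$, and maximizing $Q(gO,\cdot)$ over it separates into $m$ scalar problems. Apply Eq.~\eqref{eq:scalar} to each with $\zeta'=\zeta/(4Km)$, and multiply the result by $O^\top$. We obtain $u\in\BB$ with $\rho(g)\le4KQ(g,u)+\zeta$. The two transforms cost $\Ot(m|E|)$. \qed

\section{Postponed Proofs in Section~\ref{sec:framework}}
\subsection{Technical lemmas}
\begin{lemma}\label{lem:penalty}
The penalty $\Omega_t$ has the following properties.
\begin{enumerate}
\item[(i)] If $\|b\|_\infty\le t\delta/T$, then $\Omega_t(b)\le\Delta_t$.
\item[(ii)] If $\Omega_t(b)\le5\Delta_t$, then $\|b\|_\infty\le(t+1)\delta/T$.
\item[(iii)] If $\|v\|_\infty\le\eta$, then $\Omega_t(b+v)\le\Omega_t(b)+\ip{\nabla\Omega_t(b)}v+\frac{\exp(1)}{2\eta^2}\,\Omega_t(b)\|v\|_\infty^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (i) and (ii) follow from $\delta/T=\eta\log(10N)$ and $\frac12\exp(x)\le\cosh x\le\exp(x)$ for $x\ge0$. For (iii), the function $x\mapsto\cosh\|x\|$ is smooth on $\br^m$. Each eigenvalue of its Hessian is $\cosh\|x\|$ or $\sinh\|x\|/\|x\|$, and so is at most $\cosh\|x\|$. Moreover, $\cosh\|x+x'\|\le\exp(1)\cosh\|x\|$ when $\|x'\|\le1$. Apply Taylor's theorem to each row and sum.
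\end{proof}
The potential of stage $t$ is $\Psi_t(\alpha,a)=H_{z_t}(\alpha,a)+\Omega_t(\alpha-a)$. Every iterate $a$ lies in $\BB$, because $\gamma\le1$.

\begin{lemma}\label{lem:descent}
If $\Omega_t(\alpha-a)\le5\Delta_t$ and $R>\Delta_t/(4\tau)$, then the update decreases $\Psi_t$ by at least $\gamma\Delta_t/(8\tau)$.
\end{lemma}
\begin{proof}
The update changes $\alpha-a$ by $v=\gamma(u-\sign(z)+a)$, and $\|v\|_\infty\le3\gamma\le\eta$. Recall that $z=z_t+\nabla\Omega_t(\alpha-a)$. By Eq.~\eqref{eq:twosided} and Lemma~\ref{lem:penalty}(iii), the change in $\Psi_t$ is at most
\begin{align*}
&\gamma\ip{\nabla\bar f(\alpha)}u+\tfrac{\kappa c\gamma^2}2\|D^\top u\|^2+\ip zv+\tfrac{62\gamma^2}{\eta^2}\Delta_t\\
&\qquad=-\gamma\ip gu+\tfrac{\kappa c\gamma^2}2\|D^\top u\|^2-\gamma\bigl(\|z\|_1-\ip za\bigr)+\tfrac{62\gamma^2}{\eta^2}\Delta_t .
\end{align*}
Since $\kappa\gamma\le1$, this is at most $-\gamma R+62\gamma^2\eta^{-2}\Delta_t$. The choice of $\gamma$ gives $62\gamma\eta^{-2}\le1/(8\tau)$, and the claim follows.
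\end{proof}

\subsection{Proof of Theorem~\ref{thm:framework}}
Let $(\alpha_t,a_t)$ be the iterate at the start of stage $t$, and let $(\alpha_T,a_T)$ be the final iterate. We prove by induction that
\begin{equation}\label{eq:invariant}
\GCal(\alpha_t,a_t,z_t)\le\Delta_t,\qquad\|\alpha_t-a_t\|_\infty\le t\delta/T .
\end{equation}
For $t=0$, the gap is at most $\sup_u\{\lambda\ip{\beta_0}{D^\top u}-\frac{\lambda^2}{2\ell}\|D^\top u\|^2\}\le\frac\ell2\|\beta_0\|^2=\Delta_0$.

Assume Eq.~\eqref{eq:invariant} for some $t<T$. We claim that the iterate $(\alpha,a)$ reached after $i$ updates in stage $t$ satisfies
\begin{equation}\label{eq:inner}
\Omega_t(\alpha-a)\le5\Delta_t-\frac{i\gamma\Delta_t}{8\tau}.
\end{equation}
For $i=0$ this follows from Lemma~\ref{lem:penalty}(i). Let $i\ge1$, and suppose that it holds for all earlier iterates of the stage. Then Lemma~\ref{lem:descent} applies to each of the $i$ updates, so
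\[
\Psi_t(\alpha,a)\le H_{z_t}(\alpha_t,a_t)+\Delta_t-\frac{i\gamma\Delta_t}{8\tau}.
\]
By Lemma~\ref{lem:penalty}(ii), each earlier iterate $(\alpha',a')$ of the stage has $\|\alpha'\|_\infty\le1+\delta\le\frac32$. Hence $\|\alpha-\alpha_t\|_\infty\le3+\gamma\le4$, and Lemma~\ref{lem:gap} gives
\[
H_{z_t}(\alpha,a)\ge H_{z_t}(\alpha_t,a_t)-4\Delta_t .
\]
Subtracting the last display from the preceding one proves Eq.~\eqref{eq:inner}.

Since $\Omega_t\ge0$, the stage makes at most $40\tau/\gamma$ updates. When it ends, Theorem~\ref{thm:GEB} gives
\[
\GCal(\alpha_{t+1},a_{t+1},z_{t+1})\le\tau R+\Delta_t/4\le\Delta_t/2=\Delta_{t+1}.
\]
Lemma~\ref{lem:penalty}(ii) gives the second part of Eq.~\eqref{eq:invariant} for $t+1$, which completes the induction.

At $t=T$ we obtain $\|b\|_\infty\le\delta$. By Theorem~\ref{thm:GEB},
\[
\|\hat\beta-\beta^b\|^2\le4\Delta_T/\mu=2^{1-T}\kappa\|\beta_0\|^2\le\varepsilon^2\|\beta_0\|^2 .
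\]
The number of iterations is at most $T(1+40\tau/\gamma)$. Substituting the values of $\gamma$ and $\eta$ gives the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Each iteration makes one evaluation of $\nabla f^\star$, one oracle call and $O(m|E|)$ other operations. In view of Theorems~\ref{thm:graphs} and~\ref{thm:framework}, it remains to bound $(\|g\|+c)/\zeta$ during the run.

Put $\Gamma=\lambda/(\ell\|\beta_0\|)$, so that $c=2\Gamma^2\Delta_0$. Since $\|\alpha\|\le2\sqrt N$,
\[
\|\lambda D\beta(\alpha)\|\le2\Gamma\|D\|\Delta_0+2\kappa c\|D\|^2\sqrt N .
\]
We have $\|\nabla\Omega_t\|_1\le\Omega_t/\eta$, so Eq.~\eqref{eq:inner} gives $\|z\|\le\sum_t5\Delta_t/\eta\le10\Delta_0/\eta$. Finally, $\zeta\ge2^{-T-1}\Delta_0$. The ratio is therefore polynomial in the parameters listed in the theorem.

We take the failure probability of each oracle call to be a small inverse polynomial in these parameters, and apply a union bound over the calls. Expected running times become high-probability bounds by restarting any call that exceeds twice its expected time. \qed

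\section{Postponed Proofs in Section~\ref{sec:hard}}
We prove Theorem~\ref{thm:hard}. Let $s=(k+1)/2\ge2$, so that $D=L^s$. Below, ``polynomial'' means bounded by a constant power of $S$.

\paragraph{A nonnegative matrix.} Write $\mathsf A=\mathsf A_+-\mathsf A_-$, with $\mathsf A_\pm$ its entrywise positive and negative parts, and put
\[
\mathsf C=\begin{bmatrix}\mathsf A_+&\mathsf A_-\\ I&I\end{bmatrix},\qquad\mathsf d=\begin{bmatrix}\mathsf b\\0\end{bmatrix}.
\]
If $\mathsf Ax=\mathsf b$, then $\mathsf C(x,-x)=\mathsf d$. Conversely, $\|\mathsf Ax-\mathsf b\|\le(1+\|\mathsf A_-\|)\|\mathsf C(x,x')-\mathsf d\|$ for all $x,x'$. It therefore suffices to treat the system $\mathsf Cx=\mathsf d$. Let $x^\star$ be a solution of it with $\|x^\star\|_\infty\le1$.

\paragraph{The graph.} The vertex set consists of the columns $X$ of $\mathsf C$, the rows $Y$ of $\mathsf C$, and a copy $Y'$ of $Y$. Join $i\in Y$ to $j\in X$ with weight $\mathsf C_{ij}$ whenever this entry is nonzero. Add a path with unit weights through $Y'$, and let $L_1$ be the Laplacian of all edges added so far. Finally, join each vertex of $Y$ to its copy by an edge of weight $W\ge1$. The graph is connected and has $\Theta(S)$ edges. Its Laplacian is $L=WL_0+L_1$, where $L_0$ is the Laplacian of the unweighted matching.

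For $x\in\br^X$, let $\iota x=(x,0,0)$ be its extension by zero. Then
\[
L_0\iota x=0,\qquad L_0L_1\iota x=(0,-\mathsf Cx,\mathsf Cx),\qquad L_0^2=2L_0 .
\]
Put $\omega=2^{s-2}W^{s-1}$. Expanding $L^s\iota x=(WL_0+L_1)^{s-1}L_1\iota x$ in powers of $W$ gives
\[
L^s\iota x=\omega\bigl[(0,-\mathsf Cx,\mathsf Cx)+\mathcal Ex\bigr],\qquad\|\mathcal E\|\le(2+\|L_1\|)^s/W .
\]
Let $y_0=\omega(0,-\mathsf d,\mathsf d)$, and let $\hat x$ minimize $\|y_0-L^s\iota x\|$ subject to $\|x\|_\infty\le1$. Comparing $\hat x$ with $x^\star$ yields
\[
\sqrt2\,\|\mathsf C\hat x-\mathsf d\|\le\|\mathcal E\hat x\|+\|\mathcal Ex^\star\|\le2\|\mathcal E\|\sqrt{|X|}.
\]
A polynomial $W$ makes this smaller than any prescribed inverse polynomial. So it suffices to approximate $\hat x$.

\paragraph{The data.} Let $\chi=(0,\mathbf 1,-\mathbf 1)$, which is orthogonal to $\ker L$. Choose a polynomial $\Theta>\|L\|^s\|y_0\|$, and set
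\[
y=y_0+L^s\chi+\Theta(L^+)^s\chi,\qquad\alpha^\star=\iota\hat x+\chi,\qquad\beta^\star=y-L^s\alpha^\star .
\]
Put $v=y_0-L^s\iota\hat x$. Then $\|v\|\le\|y_0\|$ and $L^s\beta^\star=L^sv+\Theta\chi$. We check that $\alpha^\star_i$ is a subgradient of $|\cdot|$ at $(L^s\beta^\star)_i$ for every vertex $i$. On $X$ this is the optimality condition for $\hat x$, which maximizes $\ip{L^sv}{\iota x}$ over the box. On $Y\cup Y'$ it holds because $L^s\beta^\star$ has the sign of $\chi$ there. Hence $\beta^\star$ is the trend filtering solution for the data $y$.

\paragraph{Recovery.} The vector $(L^+)^s(y-\beta^\star)$ equals $\alpha^\star$ up to an additive constant. That constant is determined by $\alpha^\star=1$ on $Y$, and then $\hat x$ is the restriction of $\alpha^\star$ to $X$.

The weights, $\|L\|$, $\|L^+\|$ and $\|y\|$ are polynomial, and $\beta^\star$ is a nonexpansive function of $y$. Inverse polynomial accuracy therefore suffices when computing $y$, $\beta^\star$ and $\hat x$. The first and last of these each require $s$ Laplacian solves, which take expected time $\Ot(S)$ by Fact~\ref{fact:sdd}. The second requires one call to the assumed algorithm. Clipping the approximation of $\hat x$ to the box does not increase its error. The total expected time is $S^{q+o(1)}$. \qed

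\end{document}
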